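# The best way to split a Gaussian: Bayesian clustering with one cluster too many

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field lower bound on the entropy of Bayesian clustering fails when more clusters are assumed than the data contain. We ask what the ground state does with one surplus cluster. We prove that in every dimension, among all divisions of a Gaussian distribution into two clusters with arbitrary sizes, means and covariances, the entropy is lowest exactly for the cuts by a hyperplane through the mean. Such a cut lowers it by $\frac12\log[\pi/(\pi-2)]\approx0.506$. For $L$ Gaussian populations in fixed dimension, in the limit of large samples followed by large separations, the ground state with $L+1$ clusters halves a largest population. In this limit the penalty $\log K$ favours $K=L+1$ over $K=L$ if that population holds more than a fraction $\gamma_c\approx1.976\log(1+1/L)$ of the data, and favours $K=L$ if it holds less.

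## I. Introduction

The number of categories in a dataset is rarely known in advance, so clustering methods are routinely run with more clusters than there are categories. A surplus cluster can be used to cut a homogeneous population in two. The reward for doing so decides whether the method reports a category that does not exist.

In model-based clustering with Gaussian clusters of unknown means and covariances, a partition is scored by the average log-determinant of its cluster covariance matrices [1]. Mozeika and Coolen [2] obtained this score from Bayesian inference, interpreted it as the entropy of a gas, and developed its mean-field theory. That theory bounds the entropy from below by the average entropy of the true populations. Their simulations fall below the bound once the number of clusters $K$ exceeds the number of populations $L$. Their later replica analysis [3] covers this regime through self-consistency equations, which are solved numerically.

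Two facts about the best split of a Gaussian are known. If the clusters must share a covariance matrix, the problem reduces to the classical grouping of a normal variable, and a cut through the mean is optimal [4]. If the covariances are free, Gibbs' inequality bounds the reward by the entropy of the cluster sizes, and hence by $\log2$. This comparison underlies cross-entropy clustering [5] and the score of [6]; see [7] for an information bound on balanced splits of a two-component mixture. We know of no sharper dimension-free bound. Free covariances make the problem harder because any quadric is then a candidate boundary, and it can alter all $d$ variances at once.

In this paper we solve the problem with free covariances. The main step is an exact cancellation in the second variation under translations. It shows that an optimal split is either one-dimensional or concentric. The use of translations as test variations is borrowed from Gaussian isoperimetry [8]. We then exclude every remaining candidate except the halving hyperplanes, and deduce the ground state for $K=L+1$ and well-separated populations.

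## II. Model of data and ground state entropy

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be independent samples from $P=\sum_{\nu=1}^L\gamma_\nu P_\nu$. Here $\gamma_\nu>0$, and $P_\nu$ is Gaussian with mean $\mathbf a_\nu$ and positive definite covariance $C_\nu$. The entropy of a partition $\mathbf c$ into $K$ clusters, with sizes $M_\mu$ and empirical covariances $\hat\Sigma_\mu$, is [2]

$$\hat F_N(\mathbf c)=\sum_{\mu=1}^K\frac{M_\mu}{2N}\log\big((2\pi e)^d|\hat\Sigma_\mu|\big).\tag{1}$$

A cluster of at most $d$ points has zero determinant. We therefore define the ground state entropy $\hat F_{N,K}$ as the minimum of (1) over partitions with all $M_\mu>d$. In [2] the number of clusters is inferred by minimising $\hat F_{N,K}+\log K$.

For $N\to\infty$ partitions are replaced by *allocations*, that is, measurable functions $f_1,\dots,f_K\ge0$ with sum $1$. Let $\alpha_\mu=\int f_\mu\,dP$, and let $\mathbf m_\mu$ and $\Sigma_\mu$ be the mean and covariance of $f_\mu P/\alpha_\mu$. Omitting empty clusters, we put

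$$F[f]=\sum_\mu\frac{\alpha_\mu}2\log\big((2\pi e)^d|\Sigma_\mu|\big),\qquad F_K=\min_fF[f].\tag{2}$$

For fixed $P$ and $K$ one has $\hat F_{N,K}\to F_K$ almost surely (Appendix A; limits of this kind go back to [9]).

Mean-field theory lets the cluster of a point depend only on its population. This gives the lower bound $\bar H=\sum_\nu\gamma_\nu H(P_\nu)$, where $H$ is the differential entropy. We want to find $\bar H-F_{L+1}$.

## III. Variational analysis of a single population

Let $L=1$ and $K=2$. After an affine change of variables, $P$ has the standard Gaussian density $\phi_d$. We denote averages over it by $\langle\cdot\rangle$. Writing $f=f_1$, we have $F[f]=H(P)-\frac12J[f]$, where

$$J[f]=-\alpha_1\log|\Sigma_1|-\alpha_2\log|\Sigma_2|.$$

A half-normal variable has variance $v_0=1-2/\pi$. A halving hyperplane therefore gives

$$J_0=-\log v_0=1.01230\ldots$$

**Theorem 1.** *For every $d\ge1$ and every measurable $f:\mathbb R^d\to[0,1]$, one has $J[f]\le J_0$. Equality holds if and only if $f$ is almost everywhere the indicator of a half-space whose boundary contains the origin.*

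Half-spaces are not optimal at every fixed cluster size, so a rearrangement at fixed mass cannot prove this. For example, at $\alpha_1=10^{-3}$ a half-space gives $J\approx0.0132$, whereas a central slab gives $J\approx0.0135$.

*Proof.* Let $\mathcal N_\mu$ be the Gaussian density with mean $\mathbf m_\mu$ and covariance $\Sigma_\mu$, and let $D$ be the Kullback–Leibler divergence. Gibbs' inequality states that

$$\langle g\log(\mathcal N/\phi_d)\rangle\le\langle g\log g\rangle\tag{3}$$

for any Gaussian density $\mathcal N$ and any $g\ge0$ with $\langle g\rangle=1$. Since $\log(\mathcal N_\mu/\phi_d)$ is quadratic, the choice $g=f_\mu/\alpha_\mu$ gives

$$J=2\sum_\mu\alpha_\mu D(\mathcal N_\mu\|\phi_d),\qquad0\le D(\mathcal N_\mu\|\phi_d)\le\log(1/\alpha_\mu).\tag{4}$$

Thus $J\le2S(\alpha_1)$, where $S(p)=-p\log p-(1-p)\log(1-p)$. As $2S(0.2)<1.001$, only $0.2<\alpha_1<0.8$ is relevant. The set of $f$ with $0.2\le\alpha_1\le0.8$ is weak-\* compact, and $J$ is continuous on it. So a maximiser $f$ exists, and it has $J[f]\ge J_0$.

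*First variation.* Put $Q=\log(\mathcal N_1/\mathcal N_2)$. Any other allocation $f'$ satisfies the identity

$$J[f']=J[f]+2\langle(f'-f)Q\rangle+2\sum_\mu\alpha'_\mu D(\mathcal N'_\mu\|\mathcal N_\mu).\tag{5}$$

The polynomial $Q$ is not zero, since $\mathcal N_1=\mathcal N_2$ would give $J=0$. Maximality therefore forces $f=\mathbb 1[Q>0]$ almost everywhere.

*Second variation.* Let $\mathbf n$ be a unit vector orthogonal to $\mathbf m_1$. It is also orthogonal to $\mathbf m_2$, because $\alpha_1\mathbf m_1+\alpha_2\mathbf m_2=0$. Consider the translates $f^s(\mathbf x)=f(\mathbf x+s\mathbf n)$, and write $\partial=\mathbf n\cdot\nabla$ and $\partial^*=\mathbf n\cdot\mathbf x-\partial$. For every polynomial $R$,

$$\frac{d^k}{ds^k}\langle f^sR\rangle\Big|_{s=0}=\langle f\,\partial^{*k}R\rangle,\qquad\langle f\,\partial^*(QR)\rangle=0.\tag{6}$$

The first identity follows by moving the translation onto $R\phi_d$. The second holds because its left side is the integral of $-\partial(\max(Q,0)R\phi_d)$.

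Let dots denote $s$-derivatives at $0$, and define

$$\boldsymbol\eta=\langle f\,\partial^*\mathbf x\rangle=\alpha_1(\Sigma_1-I)\mathbf n=-\alpha_2(\Sigma_2-I)\mathbf n.\tag{7}$$

By (6), $\dot\alpha_\mu=0$, $\dot{\mathbf m}_1=\boldsymbol\eta/\alpha_1$ and $\dot{\mathbf m}_2=-\boldsymbol\eta/\alpha_2$. Also $\partial Q=\mathbf n^T(\Sigma_2^{-1}-\Sigma_1^{-1})\mathbf x+\text{const}$. Using (6) and then (7), we find

$$\langle f\,\partial^{*2}Q\rangle=-\langle f\,\partial^*\partial Q\rangle=-\mathbf n^T(\Sigma_2^{-1}-\Sigma_1^{-1})\boldsymbol\eta=-\sum_\mu\alpha_\mu\,\dot{\mathbf m}_\mu^T\Sigma_\mu^{-1}\dot{\mathbf m}_\mu .$$

The second derivative of $D(\mathcal N^s_\mu\|\mathcal N_\mu)$ at $0$ is $\dot{\mathbf m}_\mu^T\Sigma_\mu^{-1}\dot{\mathbf m}_\mu+\frac12\mathrm{Tr}[(\Sigma_\mu^{-1}\dot\Sigma_\mu)^2]$. The terms containing the means thus cancel in (5), leaving

$$\ddot J=\sum_\mu\alpha_\mu\,\mathrm{Tr}\big[(\Sigma_\mu^{-1/2}\dot\Sigma_\mu\Sigma_\mu^{-1/2})^2\big].\tag{8}$$

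At a maximum $\ddot J\le0$, so $\dot\Sigma_1=\dot\Sigma_2=0$. Differentiating $\sum_\mu\alpha_\mu(\Sigma_\mu+\mathbf m_\mu\mathbf m_\mu^T)=I$ now gives

$$\boldsymbol\eta(\mathbf m_1-\mathbf m_2)^T+(\mathbf m_1-\mathbf m_2)\boldsymbol\eta^T=0.$$

*The two cases.* If $\mathbf m_1=\mathbf m_2$, the clusters are concentric. Appendix C shows that then $J<J_0$, which is impossible for a maximiser.

Otherwise $\boldsymbol\eta=0$, so $\Sigma_\mu\mathbf n=\mathbf n$ for all $\mathbf n\perp\mathbf m_1$. Hence $Q$ depends only on the coordinate along $\mathbf m_1$. Let $v_1,v_2$ be the cluster variances in this coordinate. If $v_1\ne v_2$, one cluster is an off-centre slab, which Appendix B excludes.

So $v_1=v_2$ and $Q$ is linear. The clusters are then $\{x>t\}$ and $\{x<t\}$ for some $t$. The variance of a standard normal variable conditioned on $x>t$ is strictly decreasing in $t$ [10], so $v_1=v_2$ forces $t=0$. ∎

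## IV. Results for separated populations

Theorem 1 and Appendix A settle the case of a single population in any fixed dimension. Almost surely $\hat F_{N,2}\to H(P)-J_0/2$. Moreover, the optimal partition differs in only $o(N)$ points from a cut by some hyperplane through the mean.

For several populations, let $\gamma_{\max}=\max_\nu\gamma_\nu$ and $\Delta=\min_{\nu\neq\nu'}\|\mathbf a_\nu-\mathbf a_{\nu'}\|$.

**Theorem 2.** *Fix $d$, $L$, the weights $\gamma_\nu$ and the covariances $C_\nu$, and let $\Delta\to\infty$. Then*

$$F_L\to\bar H,\qquad F_{L+1}\to\bar H-\frac{\gamma_{\max}}2\log\frac\pi{\pi-2}.\tag{9}$$

*Every limit of optimal allocations with $L+1$ clusters, taken in the standardised coordinates of each population, cuts one population of largest weight by a hyperplane through its mean. Each other population forms a cluster of its own.*

The proof is in Appendix D. The synthetic data of [2] have eight equal populations and $\bar H=4.853905$. For these parameters (9) gives the limiting value $4.7906$ at $K=9$.

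Equation (9) also decides the comparison between $F_L+\log L$ and $F_{L+1}+\log(L+1)$. Put

$$\gamma_c(L)=\frac{2\log(1+1/L)}{\log[\pi/(\pi-2)]}.$$

For all sufficiently large $\Delta$, the true number $L$ beats $L+1$ if $\gamma_{\max}<\gamma_c$, and loses if $\gamma_{\max}>\gamma_c$. For example, $\gamma_c(2)\approx0.801$, $\gamma_c(3)\approx0.568$ and $\gamma_c(8)\approx0.233$.

Equal populations always satisfy $1/L<\gamma_c$, consistent with the success of the criterion in [2]. However, $\gamma_c<2/L$. A population of twice the average size is therefore enough to make the criterion prefer a spurious cluster, however large the separation.

## V. Summary

Separate covariance matrices allow the boundary between two clusters to be any quadric. We have shown that the optimal split of a Gaussian never uses this freedom, in any dimension. This gives the exact correction to the mean-field entropy for one surplus cluster and well-separated Gaussian populations. It also gives the exact imbalance at which the penalty $\log K$ stops rejecting that cluster.

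We have not determined the ground state for $K\ge L+2$ or for overlapping populations. Theorem 1 is dimension-free, but our statements about samples keep $d$ fixed as $N\to\infty$.

## Appendix A: The limit of large samples

*Upper bound.* Let $f$ be an allocation. Any empty clusters can be filled by dividing a non-zero $f_\mu$ into equal parts, which leaves $F$ unchanged. Assign $\mathbf x_i$ to cluster $\mu$ with probability $f_\mu(\mathbf x_i)$. The law of large numbers gives $\limsup\hat F_{N,K}\le F[f]$, and hence $\limsup\hat F_{N,K}\le\inf F$ almost surely.

*Small clusters.* We show that a cluster of size $M$, with $d<M=o(N)$, contributes at least $-o(1)$ to (1). Every slab of width $t$ has $P$-mass at most $Ct$.

Suppose $M\le N^{2/3}$. The volume of the simplex on $d+1$ data points is proportional to a product of $d$ distances, each from one point to the affine hull of its predecessors. By a union bound and Borel–Cantelli, all such distances eventually exceed $N^{-d-3}$. The scatter matrix of a cluster dominates that of any $d+1$ of its points. Hence $\log|\hat\Sigma|\ge-C\log N$, which suffices.

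Suppose $M>N^{2/3}$. By the Vapnik–Chervonenkis inequality [11], eventually every slab of width $t$ contains at most $CtN+N^{0.6}$ points. Half the cluster then lies outside any slab of width $cM/N$. So all eigenvalues of $\hat\Sigma$ exceed $c'(M/N)^2$, which again suffices.

*Lower bound.* Take optimal partitions. The measures $N^{-1}\sum_{i\in\text{cluster }\mu}\delta_{\mathbf x_i}$ are dominated by the empirical measure, which converges to $P$ together with its second moments. So every subsequence has a further subsequence along which they converge, with their first two moments, to measures $f_\mu P$ forming an allocation. Along it, $\liminf\hat F_{N,K}\ge F[f]$.

It follows that $f$ minimises $F$ and that $\hat F_{N,K}\to F_K$. When the $f_\mu$ are indicators of half-spaces, weak convergence also shows that only $o(N)$ points lie on the wrong side.

## Appendix B: Exclusion of off-centre slabs

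Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Suppose cluster 1 of a maximiser is the interval $[c-h,c+h]$, so that $v_1<v_2$. By reflection we may take $c>0$. Write

$$p=\alpha_1,\quad q=\alpha_2,\quad k=p/q,\quad u=c-h,\quad z=ch,$$

$$\varepsilon=\frac{2z}{e^{2z}-1},\qquad\xi=z\coth z-1=z-1+\varepsilon,\qquad a=\xi/c^2 .$$

With $m=\phi(c-h)-\phi(c+h)>0$, the cluster means are $m_1=m/p$ and $m_2=-m/q$. The pooled variance is $W=pv_1+qv_2=1+m_1m_2<1$.

**1. Stationarity equations.** The quadratic $Q$ vanishes at $c\pm h$. Thus $Q'(c)=0$, which means $(c-m_1)/v_1=(c-m_2)/v_2$. Putting $s=m_1/c$, we obtain

$$v_1=W(1-s),\qquad v_2=W(1+ks),\qquad0<s<1.\tag{B1}$$

Integration by parts gives $v_1=1+m_1(c-m_1-h\coth z)$. Comparison with (B1) yields $(c-m_1)(c-m_2)=\xi$. We use this in two forms:

$$a=(1-s)(1+ks),\qquad W=\varepsilon+c(m_1+m_2-u).\tag{B2}$$

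In particular $v_1v_2=W^2a$. The remaining condition, $2Q(c)+h^2Q''=0$, reads

$$h^2=\xi+\Gamma,\qquad\Gamma=v_1v_2\frac{\log(v_2/v_1)}{v_2-v_1}.\tag{B3}$$

The logarithmic mean lies between the geometric and arithmetic means, so

$$\frac{2v_1v_2}{v_1+v_2}\le\Gamma\le\sqrt{v_1v_2}\le\sqrt a.\tag{B4}$$

Multiplying (B3) by $\xi/z^2\le1/3$ gives

$$a\le(\xi/z)^2+\Gamma/3.\tag{B5}$$

**2. Lower bounds on $a$.** Let $Y$ have density proportional to $e^{cy}$ on $[-h,h]$. Then $1/s=cp/m=\mathbb E\,e^{(h^2-Y^2)/2}$ and $\mathbb E(h^2-Y^2)/2=a$. Jensen's inequality gives $a\le\log(1/s)$, that is,

$$1+ks\le\frac{\log(1/s)}{1-s}.$$

The right side decreases in $s$. It equals $1.173\ldots$ at $s=0.72$ and $1.216\ldots$ at $s=2/3$. Together with (B2), this shows

$$k\ge\tfrac14\ \Rightarrow\ s<0.72,\ a>0.33;\qquad k\ge\tfrac13\ \Rightarrow\ s<\tfrac23,\ a>0.4.\tag{B6}$$

The first case applies because $p>0.2$.

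**3. The interval misses the origin.** By (B4)–(B6), $z^2/9\ge(\xi/z)^2\ge a-\sqrt a/3>0.138$, so $z>1$.

Suppose $u\le0$, so that $c^2\le z$. Then (B3) and (B4) give $z^2\le c^2\xi+c\sqrt\xi\le z\xi+\sqrt{z\xi}$. This is equivalent to $z(1-\varepsilon)^2\le z-1+\varepsilon$, which implies $1-\varepsilon\le2z\varepsilon$. But both $\varepsilon$ and $z\varepsilon$ are below $0.32$ for $z\ge1$. Hence $u>0$, and so $p<1/2$.

**4. Comparison with a half-line.** Define $t>u$ by $1-\Phi(t)=p$. Then $t<1$. A half-line maximises the first moment at given mass, so $m\le\phi(t)$.

Pólya's inequality [12] states that $4\Phi(t)(1-\Phi(t))\ge e^{-2t^2/\pi}$. For $t\le1$, Taylor expansion gives

$$q-p\le\sqrt{2/\pi}\;t\,(1-t^2/6+t^4/40)\le\sqrt{2/\pi}\;t\,e^{-0.14t^2}.$$

Since $2/\pi-1/2<0.14$, these estimates imply

$$W=1-\frac{m^2}{pq}\ge1-\frac2\pi e^{-v_0t^2},\qquad m_1+m_2=\frac{m(q-p)}{pq}\le\frac{4t}\pi.\tag{B7}$$

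Furthermore, $(t-u)\phi(t)\le1-\Phi(c+h)\le\phi(c+h)/c$ and $\phi(t)\ge m=(e^{2z}-1)\phi(c+h)$. Therefore

$$c(t-u)\le\frac\varepsilon{2z}.\tag{B8}$$

Suppose $p\le1/4$. Then $t>0.6744$ and $W>0.46$. By (B1), $J=-\log W-p\log(1-s)-q\log(1+ks)$, and the sum of the last two terms increases with $s$. Setting $s=0.72$ and using $\log(1+x)\ge x/(1+x)$ gives

$$J<0.777+p\,(1.273-0.72/1.24)<0.96.$$

This contradicts $J\ge J_0$. Hence $p>1/4$, which gives $a>0.4$ and $u^2<t^2<0.456$.

**5. The contradiction.** Since $p<q$ and $v_1<v_2$, we have $(v_1+v_2)/2\le W$ and $\sqrt{v_1v_2}\le v_1^pv_2^q=e^{-J}\le v_0$. Thus (B4) gives $0.4W\le\Gamma\le v_0$.

By (B5), $\xi/z>0.528$. The function $\xi/z=\coth z-1/z$ is increasing and equals $0.519\ldots$ at $z=1.9$. So $z>1.9$ and $\varepsilon<0.087$.

By (B3), $cu=u^2+z-h^2=u^2+1-\varepsilon-\Gamma$. Insert this, (B7) and (B8) into the second equation of (B2). With $b=4/\pi-1$, the result is

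$$(1+0.4b)W\le b(1+u^2)+\varepsilon\Big(1-b+\frac2{\pi z}\Big)<0.366+0.274u^2 .$$

On the other hand, (B7) and concavity in $u^2$ give $W\ge v_0+0.2u^2$ for $u^2\le0.456$. The left side is therefore at least $0.403+0.221u^2$. This requires $u^2>0.69$, a contradiction. ∎

## Appendix C: Exclusion of concentric clusters

Let $f$ be an indicator with $\mathbf m_1=\mathbf m_2=0$. Put $p=\alpha_1\in(0.2,0.8)$, $q=1-p$ and $\theta=q-p$. We show that $J<J_0$.

Since $p\Sigma_1+q\Sigma_2=I$, both matrices are diagonal in suitable orthonormal coordinates, with entries $1-q\delta_j$ and $1+p\delta_j$. With $\ell(x)=-x-\log(1-x)$, we have $J=\sum_jG(\delta_j)$, where

$$G(\delta)=p\,\ell(q\delta)+q\,\ell(-p\delta)=\int_0^\delta\frac{pq\,t\,dt}{1-\theta t-pq\,t^2}.$$

Choosing $\mathcal N$ centred and diagonal in (3) gives

$$\sum_j\ell\big(1-\langle gx_j^2\rangle\big)\le2\langle g\log g\rangle.\tag{C1}$$

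We treat one extreme coordinate by a one-dimensional estimate, and all the others by (C1).

**1. A one-dimensional estimate.** Let $E\subset\mathbb R$ have Gaussian mass $\rho>0$, and write the conditional mean of $x^2$ on $E$ as $1-y$. Then

$$1-y\ge\frac{\pi\rho^2}6,\qquad y\le\sqrt{\tfrac85(1-\rho)}.\tag{C2}$$

The first bound holds because the conditional density is at most $\phi(0)/\rho$.

For the second we may take $E=[-h,h]$, which maximises $y$ at given mass. Then $y=2h\phi(h)/\rho$. Let $R(h)=y^2/(1-\rho)$ and $\lambda=\phi/(1-\Phi)$. Using $\lambda'<1$ [10],

$$(\log R)'=\frac{2(1-y)}h-2h+\lambda,\qquad(\log R)''<2y-1-2(1+y)\frac{1-y}{h^2}.$$

Both $y$ and $(1-y)/h^2$ decrease with $h$, and $y(\sqrt2)=0.492\ldots$ So $y<1/2$ for $h\ge\sqrt2$, while $(1-y)/h^2>1/4$ for $h\le\sqrt2$. In both ranges $(\log R)''<0$.

Finally, $(\log R)'$ equals $0.028\ldots$ at $h=1.1$ and $-0.012\ldots$ at $h=1.15$, where $R=1.5950\ldots$ By concavity $R<1.6$ everywhere.

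**2. Sections.** Single out a coordinate $x_1$, and label the clusters so that $\delta_1\ge0$. From now on let $y=q\delta_1$, and let $\rho(x_2,\dots,x_d)$ be the average of $f$ over $x_1$. Write $[\,\cdot\,]=\langle\rho\,\cdot\,\rangle/p$ and $\bar\rho=[\rho]$. Then $p\le\bar\rho\le1$. Averaging (C2) over the sections gives

$$1-y\ge\frac{\pi\bar\rho^2}6,\qquad\tfrac58y^2\le\big[\sqrt{1-\rho}\,\big]^2\le1-\bar\rho.\tag{C3}$$

**3. Some cluster variance is at most $3/8$.** Take $x_1$ to be that coordinate, so $y\ge5/8$. Applying (C1) to $\rho/p$ and to $(1-\rho)/q$ gives $\sum_{j\ge2}G(\delta_j)\le2S(p)-2\langle S(\rho)\rangle$. The power series of $S$ about $1/2$ shows that $S(\rho)\ge4\rho(1-\rho)\log2$. Hence

$$J\le2S(p)-p\psi-q\log(1+py/q),\qquad\psi=8(1-\bar\rho)\log2+\log(1-y).$$

We claim that $\psi>0.37$.

- For $5/8\le y\le4/5$, (C3) gives $\psi\ge5y^2\log2+\log(1-y)$. This is concave on the interval, with end values $0.372\ldots$ and $0.608\ldots$
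- For $y\ge4/5$, put $\tau=\sqrt{6(1-y)/\pi}$, so that $0.2\le\bar\rho\le\tau\le0.62$. Then $\psi\ge8(1-\tau)\log2+\log(\pi\tau^2/6)$. This is concave in $\tau$, with both end values above $0.5$.

Consequently

$$J\le U(p)=-2p\log p-q\log q-q\log(1-3p/8)-0.37p.$$

Here $U''<-2$, $U(0.4)=0.9890\ldots$ and $U'(0.4)=0.053\ldots$ Therefore $J<0.99$.

**4. All cluster variances exceed $3/8$.** Define

$$\hat G(\delta)=\int_0^\delta\frac{pq\,t\,dt}{1-\theta t}=\frac{pq}{\theta^2}\,\ell(\theta\delta).$$

Like $G$, it is unchanged by relabelling the clusters. If all $\delta_j$ vanish, then $J=0$. Otherwise choose $x_1$ to maximise $G(\delta_j)/\hat G(\delta_j)$ among the non-zero $\delta_j$, and call the maximum $r$. Now $y<5/8$.

Apply (C1) to $g=(p^2+\theta\rho)/(pq)$, for which $1-\langle gx_j^2\rangle=\theta\delta_j$ when $j\ge2$. This gives

$$\sum_{j\ge2}\hat G(\delta_j)\le\langle\Psi(\rho)\rangle,\qquad\Psi=\frac{2pq}{\theta^2}(g\log g-g+1),\qquad\Psi''(\rho)=\frac2{p^2+\theta\rho}.$$

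For $\theta=0$ the same bound, with $\Psi=(2\rho-1)^2$, is Bessel's inequality. The chord of $\Psi$ over $[0,1]$ has average

$$B=p\Psi(1)+q\Psi(0)=(1-\theta^2)\frac{\operatorname{artanh}\theta}\theta\le1-\tfrac23\theta^2-\tfrac2{15}\theta^4.\tag{C4}$$

At $\rho$, the chord exceeds $\Psi$ by $\frac12\rho(1-\rho)\,\mathbb E\Psi''(Z)$. Here $Z$ has the triangular law on $[0,1]$ with mode $\rho$, whose mean is $(1+\rho)/3$. Jensen's inequality, Cauchy–Schwarz and (C3) give

$$T:=B-\langle\Psi(\rho)\rangle\ge p\left[\frac{1-\rho}{p^2+\theta(1+\rho)/3}\right]\ge\frac{\frac58\,p\,y^2}{p^2+\theta(1+\bar\rho)/3}.\tag{C5}$$

By the choice of $x_1$, we have $J\le r\,(\hat G(\delta_1)+B-T)$.

To bound $r$, put $\omega(t)=pq\,t^2/(1-\theta t)$. Along $0\le t\le\delta_1$,

$$dG=\frac{d\hat G}{1-\omega},\qquad\frac{d\hat G}{d\omega}=\frac{1-\theta t}{2-\theta t}.\tag{C6}$$

Let $\Lambda(w)=-w/\log(1-w)=\int_0^1(1-w)^x\,dx$, which is concave and decreasing. For each sign of $\theta$ we will find $w$ with $\hat G(\delta_1)\le w/2$ and $r\le1/\Lambda(w)$. It then suffices to prove

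$$B+w/2-T<J_0\Lambda(w).\tag{C7}$$

*The case $\theta\ge0$.* Take

$$w=\omega(\delta_1)=\frac{(1-\theta)y^2}{1+\theta-2\theta y}\le\frac{25}{64}.$$

The density $d\hat G/d\omega$ is decreasing and at most $1/2$. So $\hat G(\delta_1)\le w/2$, and Chebyshev's integral inequality gives $r\le1/\Lambda(w)$. Setting $\bar\rho=1$ in (C5) and using $y\le5/8$,

$$\frac Tw\ge\frac54\cdot\frac{1-\theta/4}{1+2\theta/3+\theta^2}\ge\frac54(1-\theta).$$

By concavity, $J_0\Lambda(w)\ge J_0-0.548w$ on $[0,25/64]$. Thus (C7) follows from

$$w\,(1.25\,\theta-0.202)<0.0123+\tfrac23\theta^2.$$

This is linear in $w$ and holds at $w=0$. At $w=25/64$ the difference of the two sides is a quadratic in $\theta$ whose minimum exceeds $0.001$.

*The case $\theta<0$.* Put $b=-\theta<0.6$ and $\zeta=b(1-y)$. From $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we get

$$2\hat G(\delta_1)\le w:=\frac{(1+b)y^2}{1-\zeta}<0.81.$$

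Now (C6) gives $\omega\le2\hat G$, so $dG\le d\hat G/(1-2\hat G)$. Integrating yields $r\le1/\Lambda(w)$. Setting $\bar\rho=p$ in (C5) gives

$$T\ge\frac54\cdot\frac{w(1-\zeta)}{1+b^2/3}.$$

On $[0,0.81]$ we have $J_0\Lambda(w)\ge J_0-0.641w$. So (C7) follows if $1.141w-T\le1-B$.

The cubic $4.6\zeta^2(1-\zeta)-1.25\zeta+0.109$ is positive on $[0,0.6]$, as one checks at the endpoints and at its local minimum near $0.19$. Using this and $y(1-y)\le1/4$,

$$\begin{aligned}(1+b^2/3)(1.141w-T)&\le w(1.25\zeta-0.109)+0.309\,b^2\\&\le\big(0.2875(1+b)+0.309\big)b^2\\&\le\tfrac23b^2+\tfrac{16}{45}b^4 .\end{aligned}$$

The last step is a quadratic inequality with negative discriminant. By (C4), the final expression is at most $(1+b^2/3)(1-B)$. This proves (C7), and hence $J<J_0$. ∎

## Appendix D: Proof of Theorem 2

*Upper bounds.* The allocation $f_\nu=\gamma_\nu P_\nu/P$ has $F=\bar H$. Cutting the component of a largest population by a hyperplane through its mean lowers this by $\gamma_{\max}J_0/2$. So the limits in (9) are upper bounds at every separation.

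*Lower bounds.* Let $K\in\{L,L+1\}$, and take optimal allocations along a sequence with $\Delta\to\infty$. Pass to a subsequence along which all the functions $f_{\nu\mu}(\mathbf y)=f_\mu(\mathbf a_\nu+C_\nu^{1/2}\mathbf y)$ converge weak-\*. Put $\alpha_{\nu\mu}=\gamma_\nu\langle f_{\nu\mu}\rangle$. Let $\mathcal N_{\nu\mu}$ be the Gaussian with the mean and covariance of $f_{\nu\mu}\phi_d/\langle f_{\nu\mu}\rangle$.

The one-dimensional marginals of $P$ have uniformly bounded densities. Hence all eigenvalues of $\Sigma_\mu$ exceed $c\alpha_\mu^2$, and every term of (2) is bounded below.

Suppose a cluster kept positive limiting mass from two populations. The means of these two pieces stay within a bounded distance of the respective $\mathbf a_\nu$. The largest eigenvalue of $\Sigma_\mu$ would then diverge, and so would $F$, contradicting the upper bound. In the limit each cluster therefore draws on at most one population. It follows that no population is divided if $K=L$. If $K=L+1$, at most one is divided, into two pieces.

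The covariance of a cluster dominates the weighted average of the covariances of its pieces. Concavity of the log-determinant, together with the identity in (4) for each population, gives

$$F\ge\bar H-\sum_{\nu,\mu}\alpha_{\nu\mu}D(\mathcal N_{\nu\mu}\|\phi_d).$$

By the inequality in (4), pieces of vanishing mass contribute nothing in the limit. The other terms converge. The sum thus tends to zero, or to $\gamma_\nu J/2$ for the limiting split of a single population $\nu$. By Theorem 1 this is at most $\gamma_{\max}J_0/2$, with equality only for a halving hyperplane in a population of largest weight. ∎
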